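# RESOLVENT SPLITTING OF MONOTONE FLOWS WITH BOUNDED SELECTIONS HAS OPTIMAL DIMENSION-FREE ORDER 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximally monotone operators in a separable Hilbert space. We ask how accurately the solution of $0\in x'+Ax+Bx$ at time $T$ can be computed from $n$ evaluations of the separate resolvents of $A$ and $B$. We assume that the speed is at most $V$ and that $-x'$ is the sum of selections of $Ax$ and $Bx$ of norm at most $M$, where $V\le M$. Up to absolute constants, the optimal dimension-free worst-case error is $T\min\{V,V^{1/3}(M/n)^{2/3}\}$. The order $2/3$ is attained by a method with one inertial term and a vanishing Tikhonov regularization of the dual variable. The Lie, Douglas–Rachford and Peaceman–Rachford formulas have order at most $1/2$ on this class. In sufficiently high dimension, the lower bound holds for all adaptive randomized methods. It holds already for convex gradient flows, where the unsplit proximal method has order one.

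**Keywords.** Inertial method; Maximally monotone operator; Oracle complexity; Regularization; Splitting method.

**2020 Mathematics Subject Classification.** 47H05, 47H20, 65J08, 65Y20, 90C25.

## 1. INTRODUCTION

Let $A,B:\mathscr H\to2^{\mathscr H}$ be maximally monotone operators in a real separable Hilbert space. This paper studies how fast a splitting method can approximate, in norm, the solution of the evolution inclusion

$$0\in x'(t)+Ax(t)+Bx(t),\qquad x(0)=u_0. \tag{1.1}$$

A splitting method uses the two operators one at a time, through the resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ and $J^B_\lambda$. The rest points of (1.1) are the solutions of the variational inclusion (VI) $0\in Au+Bu$, and many algorithms for the VI are time discretizations of (1.1). For $A=\partial\Gamma$ and $B=\partial\Theta$, problem (1.1) is the gradient flow of the convex function $\Gamma+\Theta$.

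Suppose first that $A+B$ is maximally monotone, that its resolvent is available, and that $u_0\in\operatorname{dom}(A+B)$. Then $n$ proximal steps of length $h=T/n$ approximate $x(T)$ with error $O(n^{-1/2})$ by the Crandall–Liggett estimate [1]. For a subdifferential the error is $O(n^{-1})$ [2, 3].

When only the separate resolvents are available, the classical choices are the Lie, Douglas–Rachford and Peaceman–Rachford formulas

$$u_{n+1}=J^A_hJ^B_hu_n,\qquad z_{n+1}=\tfrac12\big(z_n+R^A_hR^B_hz_n\big),\qquad z_{n+1}=R^A_{h/2}R^B_{h/2}z_n. \tag{1.2}$$

Here $R=2J-I$, and in the last two formulas $u_n$ is the image of $z_n$ under the resolvent of $B$. The convergence theory of nonlinear product formulas goes back to [4, 5, 6]. Estimates of order $1/2$ are available for rough solutions in settings such as [7], while higher orders have been proved under additional structure and regularity [8]. On the class considered here, none of the formulas (1.2) has order above $1/2$ (Remark 4.1).

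Our starting point is the work of Ha, Hieu and Muu [9] on the VI with $B$ single-valued and Lipschitz continuous. They combine a vanishing Tikhonov term with the multi-step inertial point

$$w_n=u_n+\sum_{i=1}^{\min\{n,N\}}\theta_{i,n}(u_{n-i+1}-u_{n-i})$$

and prove convergence in norm. The inertial terms are meant to accelerate the method, but no rate is given. With bounded step sizes, the distance to a solution has no rate that is uniform over all problems, as one sees by multiplying both operators by a small constant. The distance to the trajectory does have uniform rates. We therefore use it to ask whether inertia and regularization can improve the order of a splitting method, and what the best possible order is.

We answer both questions under the assumption that $-x'=a+b$ on $[0,T]$, with $a\in Ax$, $b\in Bx$, $\|x'\|\le V$, $\|a\|,\|b\|\le M$ and $V\le M$. Such bounds exist whenever $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\neq\emptyset$ and $u_0\in\operatorname{dom}A\cap\operatorname{dom}B$. Put

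$$\mathcal E_n=T\min\Big\{V,\ V^{1/3}\Big(\frac Mn\Big)^{2/3}\Big\}. \tag{1.3}$$

We prove that $n$ resolvent evaluations suffice for an error of $84\,\mathcal E_n$. The order $2/3$ is reached with one inertial term, of coefficient $1/3$, and regularization parameters proportional to $n^{-1/3}$.

Conversely, in sufficiently high dimension every method with $n$ evaluations has error at least $\mathcal E_n/126$ on some problem of the class. For a randomized method this happens with probability at least $9/10$. Thus further inertial terms, adaptive steps and randomization cannot improve the order. The hard problems are convex gradient flows, so for this class splitting lowers the attainable order from at least $1$ to $2/3$. These results concern the trajectory on a finite interval, and the lower bound fixes neither the dimension nor the Lipschitz constants of the operators. To our knowledge, neither bound was known.

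Several ingredients come from earlier work. Without inertia and regularization, our algorithm is Spingarn's method [10]. The coefficient $1/3$ is the endpoint of the range of Alvarez and Attouch [11]. It gives the two-step backward differentiation formula (BDF2), whose energy identity belongs to Dahlquist's theory [12]. BDF2 is combined with relaxed multiplier updates in methods for incompressible flow [13], and it is known to have order at least $1/2$ for metric gradient flows [14]. Our averaging argument uses the transportation formula of [15], in the spirit of Kuznetsov [16].

The exponent $2/3$ also occurs for second-order rational approximations of linear semigroups [17, 18], but there it can be raised by using a formula of higher order. Our lower bound borrows alternating chains, flat regions and random frames from Woodworth and Srebro [19]. Its new feature is a convex flow that moves many chains in succession, while one proximal evaluation can uncover new coordinates in at most three of them.

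Section 2 collects the assumptions and standard tools. Section 3 regularizes the trajectory. Section 4 presents the method and its error estimate, and Section 5 proves the lower bound. Section 6 gives two applications.

## 2. PRELIMINARIES

We write $r_+=\max\{r,0\}$ and $\operatorname{prox}_{\lambda\varphi}=J^{\partial\varphi}_\lambda$. We use two standard properties of a maximally monotone operator [20]: its graph is sequentially closed in the strong × weak topology, and it is locally bounded in the interior of its domain. Expanding the squares gives the BDF2 identity

$$2\langle3u-4v+w,u\rangle=\|u\|^2+\|2u-v\|^2-\|v\|^2-\|2v-w\|^2+\|u-2v+w\|^2. \tag{2.1}$$

Let $T>0$ and $0<V\le M$. We say that $(A,B,u_0)$ belongs to the class $\mathscr P(T,V,M)$ if the following assumptions hold.

**(A1)** $A$ and $B$ are maximally monotone.

**(A2)** There are a Lipschitz curve $x:[0,T]\to\mathscr H$ with $x(0)=u_0$ and measurable functions $a,b$ such that, almost everywhere,

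$$a\in Ax,\quad b\in Bx,\quad x'+a+b=0,\quad \|x'\|\le V,\quad \|a\|\le M,\quad\|b\|\le M .$$

The curve $x$ is unique by monotonicity. The condition $V\le M$ can always be met by enlarging $M$.

**Lemma 2.1.** [21, Theorem 3.1] *Let $C$ be maximally monotone and $g\in Cu_0$. Then $0\in x'+Cx$, $x(0)=u_0$, has a unique Lipschitz solution on $[0,\infty)$, and $\|x'\|\le\|g\|$ almost everywhere.*

**Lemma 2.2.** [20, Chapters 12 and 23] *Let $\varphi:\mathscr H\to\mathbb R$ be convex and $K$-Lipschitz, and let $\eta>0$. The Moreau envelope $\tilde\varphi(u)=\min_v\{\varphi(v)+\|u-v\|^2/(2\eta)\}$ is convex and satisfies $0\le\varphi-\tilde\varphi\le\eta K^2/2$. Its gradient $C$ is Lipschitz continuous, $\|Cu\|\le\|g\|$ for all $g\in\partial\varphi(u)$, and*

$$Cu=\frac{u-\operatorname{prox}_{\eta\varphi}u}{\eta},\qquad J^C_\lambda u=u+\frac{\lambda}{\lambda+\eta}\big(\operatorname{prox}_{(\lambda+\eta)\varphi}u-u\big). \tag{2.2}$$

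**Lemma 2.3.** *Let $\varphi,\psi:\mathscr H\to\mathbb R$ be convex with $|\varphi-\psi|\le\omega$. Let $x,y$ be Lipschitz curves with $x(0)=y(0)$, $-x'\in\partial\varphi(x)$ and $-y'\in\partial\psi(y)$ almost everywhere. Then $\|x(t)-y(t)\|^2\le4\omega t$.*

*Proof.* The subgradient inequalities give $\frac12\frac d{dt}\|x-y\|^2\le\varphi(y)-\varphi(x)+\psi(x)-\psi(y)\le2\omega$. □

## 3. REGULARIZATION OF THE TRAJECTORY

Under (A2), the functions $x'$, $a$ and $b$ are merely bounded. We replace them by time averages. These are regular enough for Taylor expansion, and their defect of monotonicity has a small integral, however long the time interval is.

Let $(A,B,u_0)\in\mathscr P(T,V,M)$. Take times decreasing to $0$ at which the relations in (A2) hold and along which $a$ and $b$ converge weakly. The limits satisfy $a_0\in Au_0$, $b_0\in Bu_0$ and $\|a_0\|,\|b_0\|\le M$. Moreover, $g_0=a_0+b_0$ has norm at most $V$.

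For $t<0$, put $(x,a,b)(t)=(u_0,a_0,b_0)$. Let $\chi$ equal $1$ on $(-\infty,0)$ and $0$ elsewhere. Then

$$x'+a+b=\chi g_0\quad\text{a.e. on }(-\infty,T]. \tag{3.1}$$

Fix $\varepsilon>0$. For a locally bounded measurable function $y$, define

$$\bar y(t)=\frac1{\varepsilon^2}\int_0^\varepsilon\!\!\int_0^\varepsilon y(t-s-s')\,ds\,ds'.$$

The delay $s+s'$ lies in $[0,2\varepsilon]$ and has mean $\varepsilon$. Hence $\bar\chi$ is nonincreasing, takes values in $[0,1]$, vanishes on $[2\varepsilon,\infty)$, and satisfies $\int_0^\infty\bar\chi=\varepsilon$. Set

$$p=\frac{a-b}2,\qquad E=\overline{\langle a+b,x\rangle}-\langle\bar a+\bar b,\bar x\rangle .$$

**Lemma 3.1.** *The following statements hold on $(-\infty,T]$.*

(i) *$\bar x'+\bar a+\bar b=\bar\chi g_0$, $\|\bar x-x\|\le\varepsilon V$, and $\bar x(t)=u_0$ for $t\le0$.*

(ii) *$\bar x''$ is $4V/\varepsilon^2$-Lipschitz, $\bar p$ is $2M/\varepsilon$-Lipschitz, and $\|\bar p\|\le M$.*

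(iii) *For all $a^*\in Ay$ and $b^*\in Bz$,*

$$\langle a^*-\bar a(t),y-\bar x(t)\rangle+\langle b^*-\bar b(t),z-\bar x(t)\rangle\ge-E(t).$$

(iv) *$E\ge0$ and $\int_0^TE(t)\,dt\le\varepsilon^2V^2$.*

*Proof.* Item (i) follows from (3.1) and the fact that $x$ is $V$-Lipschitz. Item (ii) follows from $\|p\|\le M$ and the formulas

$$\bar x''(t)=\frac{x(t)-2x(t-\varepsilon)+x(t-2\varepsilon)}{\varepsilon^2},\qquad \bar p'(t)=\frac1{\varepsilon^2}\int_0^\varepsilon\big(p(t-s)-p(t-s-\varepsilon)\big)ds .$$

For (iii), average the inequality $\langle a^*-a,y-x\rangle+\langle b^*-b,z-x\rangle\ge0$.

For (iv), observe that $2E(t)$ is the mean of $\langle(a+b)(r)-(a+b)(r'),x(r)-x(r')\rangle$ over two independent delayed times $r,r'$. Thus $E\ge0$ by monotonicity.

Now let $W=\overline{\|x\|^2}-\|\bar x\|^2$. Then $W\ge0$, $W(0)=0$ and $\frac12W'=\overline{\langle x',x\rangle}-\langle\bar x',\bar x\rangle$. From (3.1) and $\chi x=\chi u_0$, we obtain

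$$E=\bar\chi\,\langle g_0,u_0-\bar x\rangle-\tfrac12W' .$$

For $t\le2\varepsilon$ we have $\|x(t-s-s')-u_0\|\le V(2\varepsilon-s-s')$, and so $\|\bar x(t)-u_0\|\le\varepsilon V$. Therefore

$$\int_0^TE\le\varepsilon V^2\int_0^\infty\bar\chi-\tfrac12W(T)\le\varepsilon^2V^2.\qquad\square$$

## 4. REGULARIZED INERTIAL SPLITTING METHOD

The method keeps a primal variable $u_n$, which approximates $x(nh)$, and a dual variable $p_n$. Inertia acts only on the first, and regularization only on the second.

---

**Algorithm 1** Regularized Inertial Splitting Method

**Initialization:** Choose $h>0$ and $\{\alpha_n\}\subset(0,1]$. Set $\lambda=4h/3$, $u_{-1}=u_0$ and $p_0=0$.

**Iterative Steps:** For $n\ge1$, proceed as follows.

*Step 1.* Compute $w_n=u_{n-1}+\frac13(u_{n-1}-u_{n-2})$.

*Step 2.* Compute

$$y_n=J^A_\lambda\big(w_n+\lambda(1-\alpha_n)p_{n-1}\big),\qquad z_n=J^B_\lambda\big(w_n-\lambda(1-\alpha_n)p_{n-1}\big).$$

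*Step 3.* Set

$$u_n=\frac{y_n+z_n}2,\qquad p_n=(1-\alpha_n)p_{n-1}-\frac{y_n-z_n}{2\lambda}.$$

---

**Lemma 4.1.** *Let $(A,B,u_0)\in\mathscr P(T,V,M)$ and $nh\le T$. For every real $\ell\ge1$,*

$$\max_{0\le k\le n}\|u_k-x(kh)\|\le hV\Big(12\ell+\frac{16n}{\ell^2}\Big)+3hM\sqrt\Sigma,\qquad \Sigma=1+\sum_{k=1}^n\frac{(\alpha_k+2/\ell)^2}{\alpha_k}.$$

*Proof.* We use Section 3 with $\varepsilon=\ell h$. Since $\int_0^h\sum_{k=1}^nE(kh-\sigma)\,d\sigma=\int_0^{nh}E$, Lemma 3.1(iv) provides $\sigma\in[0,h)$ such that the times $t_k=kh-\sigma$ satisfy

$$h\sum_{k=1}^nE(t_k)\le\varepsilon^2V^2. \tag{4.1}$$

Write $\bar x_k=\bar x(t_k)$, $\xi_k=u_k-\bar x_k$ and $r_k=p_k-\bar p(t_k)$. Then $\xi_{-1}=\xi_0=0$ and $\|r_0\|\le M$. For any sequence $\{v_k\}$, put $Dv_k=\frac12(3v_k-4v_{k-1}+v_{k-2})$.

For $k\ge1$, Step 2 gives $a_k\in Ay_k$ and $b_k\in Bz_k$ with

$$y_k+\lambda a_k=w_k+\lambda(1-\alpha_k)p_{k-1},\qquad z_k+\lambda b_k=w_k-\lambda(1-\alpha_k)p_{k-1}.$$

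Adding and subtracting these equations, and using Step 3, we find

$$Du_k=\tfrac32(u_k-w_k)=-h(a_k+b_k),\qquad p_k=\tfrac12(a_k-b_k).$$

By Lemma 3.1(i) and Step 3, it follows that

$$h\big(a_k+b_k-\bar a(t_k)-\bar b(t_k)\big)=-D\xi_k-d_k,\qquad y_k-z_k=-2\lambda\big(r_k-(1-\alpha_k)r_{k-1}+q_k\big), \tag{4.2}$$

where

$$d_k=D\bar x_k-h\bar x'(t_k)+h\bar\chi(t_k)g_0,\qquad q_k=\bar p(t_k)-(1-\alpha_k)\bar p(t_{k-1}).$$

We first estimate these defects. Taylor expansion at $t_k$ and Lemma 3.1(ii) give

$$\|D\bar x_k-h\bar x'(t_k)\|\le\frac12\Big(\frac{4h^3}6+\frac{8h^3}6\Big)\frac{4V}{\varepsilon^2}=\frac{4hV}{\ell^2}.$$

Since $\bar\chi$ is nonincreasing and $t_1>0$, we also have $h\sum_{k=1}^n\bar\chi(t_k)\le h+\varepsilon\le2\ell h$. Using Lemma 3.1(ii) once more for $q_k$, we get

$$\sum_{k=1}^n\|d_k\|\le hV\Big(2\ell+\frac{4n}{\ell^2}\Big),\qquad\|q_k\|\le M\Big(\alpha_k+\frac2\ell\Big). \tag{4.3}$$

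Next, apply Lemma 3.1(iii) at $t_k$ to $a_k\in Ay_k$ and $b_k\in Bz_k$. Its left-hand side equals

$$\big\langle a_k+b_k-\bar a(t_k)-\bar b(t_k),\xi_k\big\rangle+\langle r_k,y_k-z_k\rangle .$$

Hence (4.2) yields

$$\langle D\xi_k+d_k,\xi_k\rangle+2\lambda h\big\langle r_k,r_k-(1-\alpha_k)r_{k-1}+q_k\big\rangle\le hE(t_k). \tag{4.4}$$

The regularization absorbs the dual defect. Indeed, Young's inequality gives

$$2\big\langle r_k,r_k-(1-\alpha_k)r_{k-1}+q_k\big\rangle\ge(1+\alpha_k)\|r_k\|^2-\|r_{k-1}\|^2-2\|r_k\|\|q_k\|\ge\|r_k\|^2-\|r_{k-1}\|^2-\frac{\|q_k\|^2}{\alpha_k}.$$

Set $\Psi_k=\|\xi_k\|^2+\|2\xi_k-\xi_{k-1}\|^2+4\lambda h\|r_k\|^2$. Multiplying (4.4) by $4$ and using (2.1), we obtain

$$\Psi_k\le\Psi_{k-1}+4hE(t_k)+4\|d_k\|\|\xi_k\|+4\lambda h\frac{\|q_k\|^2}{\alpha_k}.$$

Let $X=\max_{0\le k\le n}\|\xi_k\|$. We sum up to an index attaining this maximum. By $E\ge0$, (4.1), (4.3) and $4\lambda h\le9h^2$,

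$$X^2\le4\varepsilon^2V^2+9h^2M^2\Sigma+4X\sum_{k=1}^n\|d_k\|.$$

Consequently,

$$X\le2\varepsilon V+3hM\sqrt\Sigma+4\sum_{k=1}^n\|d_k\|\le hV\Big(10\ell+\frac{16n}{\ell^2}\Big)+3hM\sqrt\Sigma .$$

It remains to add $\|\bar x_k-x(kh)\|\le(\varepsilon+h)V\le2\ell hV$. □

**Theorem 4.1.** *Let $(A,B,u_0)\in\mathscr P(T,V,M)$, $n\ge1$ and $nh\le T$.*

(i) *If $\alpha_k=(V/M)^{2/3}k^{-1/3}$ and $n\ge M/V$, then Algorithm 1 satisfies*

$$\max_{0\le k\le n}\|u_k-x(kh)\|\le40\,V^{1/3}M^{2/3}\,h\,n^{1/3}.$$

(ii) *If $\alpha_k=k^{-1/3}$, which requires no knowledge of $V$ or $M$, then the same maximum is at most $40Mhn^{1/3}$.*

*Proof.* For (i), put $\kappa=M/V$ and $\ell=1/\alpha_n=\kappa^{2/3}n^{1/3}$. Then $n/\ell^2\le\ell$, and $1/\ell\le\alpha_k$ for $k\le n$. Since $n\ge\kappa$,

$$\Sigma\le1+9\sum_{k=1}^n\alpha_k\le1+\tfrac{27}2(n/\kappa)^{2/3}\le16(n/\kappa)^{2/3}.$$

As $M(n/\kappa)^{1/3}=V\ell$, Lemma 4.1 bounds the error by $(12+16+12)hV\ell$. This proves (i). Item (ii) is (i) for the larger class $\mathscr P(T,M,M)$. □

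**Corollary 4.1.** *For every $n\ge1$, there is a deterministic method using at most $n$ resolvent evaluations which approximates $x(T)$ within $84\,\mathcal E_n$ on all of $\mathscr P(T,V,M)$.*

*Proof.* Let $N=\lfloor n/2\rfloor$. If $N\ge M/V$, run $N$ iterations with $h=T/N$, and use Theorem 4.1(i), $N\ge n/3$ and $40\cdot3^{2/3}<84$. Otherwise $n<3M/V$, and the output $u_0$ has error at most $VT\le3^{2/3}\mathcal E_n$. □

**Remark 4.1.** The formulas (1.2) have worst-case order at most $1/2$ on $\mathscr P(1,4,4)$. To see this, let $h=1/n$ and $\tau=n^{-1/2}$, and regard complex spaces as real ones.

For $B=0$, the first two formulas reduce to the proximal method. Take $Au=\mathrm i\sqrt n\,u$ on $\mathbb C$ and $u_0=\tau$. Then $|x(1)|=\tau$, whereas $|u_n|=(1+1/n)^{-n/2}\tau\le\tau/\sqrt2$.

For the third formula, let $B$ be the normal cone of $\mathbb C\times\{0\}$ in $\mathbb C^2$, and put $\beta=\pi/(4n)$. Let $A$ be linear, with eigenvalues $2\mathrm in\tau$ and $-2\mathrm in/\tau$ on $(\cos\beta,\sin\beta)$ and $(-\sin\beta,\cos\beta)$, respectively. For $u_0=(\tau,0)$, the solution is $e^{\mathrm i\omega t}u_0$ for some real $\omega$. Since $\|Au_0\|\le2+\pi/2$, the problem is in the class.

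The map $R^A_{h/2}R^B_{h/2}$ is the rotation through $2\beta$ multiplied by the unimodular number $(1-\mathrm i\tau)/(1+\mathrm i\tau)$. Its $n$-th power therefore exchanges the two coordinate axes. From any start $z_0=u_0+\frac h2b_0$ with $b_0\in Bu_0$ and $\|b_0\|\le4$, we get $\|u_n\|\le2/n$. The error is at least $n^{-1/2}-2/n$.

## 5. OPTIMALITY OF THE ORDER

An *$n$-call method* knows $u_0,T,V,M$ and may use a random seed. In each of $n$ calls it chooses one of the two operators, a point of $\mathscr H$ and a parameter $\lambda>0$, and receives the value of the resolvent. If the operator is single-valued, it may ask for the value of the operator instead. At the end it returns a point $\hat x$. All choices are arbitrary measurable functions of the seed and the earlier answers.

**Theorem 5.1.** *Let $T>0$, $0<V\le M$ and $n\ge1$. Suppose that the dimension of $\mathscr H$ is infinite, or exceeds a number depending only on $n$ and $M/V$. For every $n$-call method there is $(A,B,0)\in\mathscr P(T,V,M)$ for which*

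$$\|\hat x-x(T)\|\ge\frac{\mathcal E_n}{126}$$

*with probability at least $9/10$. The operators can be chosen as Lipschitz continuous gradients of coercive, convex, $M$-Lipschitz functions.*

The construction uses a scalar clock $s$ and $m$ chains $z^1,\dots,z^m\in\mathbb R^k$. During the time interval $[i,i+1]$, the flow pulls the chain $z^i$ forward. The links of each chain are assigned alternately to the two functions, so a call uncovers at most one new coordinate of that chain. An additional term hides the chains whose turn is far from the clock reading.

### 5.1. Two convex functions

Fix integers $m,k\ge1$, and put

$$\delta=\sqrt{m/k},\qquad\mu=\sqrt{mk},\qquad\Lambda=2m+k\sqrt m .$$

Thus $\mu\delta=m$ and $\mu/k=\delta$. Let $s_0=0$ and, for $0\le i\le m$, define

$$s_{i+1}=s_i+2(2m-i),\qquad c_i(s)=-2ms+\sum_{l=1}^i(s-s_l),\qquad c=\max_{0\le i\le m}c_i .$$

Note that $s_{i+1}-s_i\ge2m$.

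Let $0\le\eta<\delta/(2k+2)$. For $v\in\mathbb R^k$, we use the conventions $v_0=\delta$ and $v_{k+1}=0$. For $\nu\in\{0,1\}$, set

$$L^\eta_\nu(v)=\sum_{\substack{0\le l<k\\ l\equiv\nu\ (\mathrm{mod}\ 2)}}(v_l-v_{l+1}-2\eta)_+,\qquad G^\eta(v)=\sum_{l=0}^k\max\{0,\,-v_l-\eta,\,v_{l+1}-v_l-2\eta\}.$$

With $m_0=m$ and $m_1=0$, define on $\mathbb R\times(\mathbb R^k)^m$

$$\Phi^\eta_\nu(s,z)=\max_{1\le i\le m}\max\big\{c_i(s-m_\nu)+\mu L^\eta_\nu(z^i),\ \ c(s-m_\nu)+\mu G^\eta(z^i)\big\}.$$

We call the first expression in the braces the *$i$-th chain term*. For $0\le j\le m$, let $\Phi^\eta_{\nu,j}$ be obtained from $\Phi^\eta_\nu$ by deleting the chain terms with $|i-j|\ge2$. All terms containing $G^\eta$ are kept.

**Lemma 5.1.** (i) *$\Phi^\eta_\nu$ is convex and $\Lambda$-Lipschitz, and*

$$c_0(s-m_\nu)\le\Phi^\eta_\nu(s,z)\le\Phi^0_\nu(s,z)\le\Phi^\eta_\nu(s,z)+2\eta\mu(k+1).$$

(ii) *Every point has a neighborhood on which $\Phi^\eta_\nu=\Phi^\eta_{\nu,j}$ for some $j$.*

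(iii) *Let $\eta>0$ and $N_1,\dots,N_m\in\{0,\dots,k\}$. Suppose that $N_i=k$ or $N_i\not\equiv\nu\pmod2$ whenever $|i-j|\le1$. If $|z^i_l|<\eta$ for all $i$ and all $l>N_i$, then $\Phi^\eta_{\nu,j}(s,z)$ does not change when these coordinates are replaced by $0$.*

*Proof.* (i) All terms are convex. The subgradients of $L^\eta_\nu$ and $G^\eta$ have entries in $[-1,1]$, and each $c_i$ is $2m$-Lipschitz. This gives the constant $2m+\mu\sqrt k=\Lambda$. The inequalities hold because $G^\eta\ge0$ and each summand decreases by an amount in $[0,2\eta]$ when the parameter goes from $0$ to $\eta$.

(ii) By telescoping,

$$L^0_0(v)+L^0_1(v)=\delta-v_k+\sum_{l=0}^{k-1}(v_{l+1}-v_l)_+\le\delta+G^0(v).$$

Since $2\eta(k+1)<\delta$, it follows that

$$\mu L^\eta_\nu(v)<2m+\mu G^\eta(v). \tag{5.1}$$

Given $(s,z)$, put $r=s-m_\nu$, and let $j$ be the number of indices $l\in\{1,\dots,m\}$ with $s_l\le r$. Then $c(r)=c_j(r)$. If $i\ge j+2$, we have $c_j(r)-c_i(r)\ge s_{j+2}-r\ge2m$. If $i\le j-2$, we have $c_j(r)-c_i(r)\ge r-s_{j-1}\ge2m$. By (5.1), every chain term with $|i-j|\ge2$ is strictly smaller than $c(r)+\mu G^\eta(z^i)$. These strict inequalities persist in a neighborhood.

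(iii) Consider the summands with index $l$ in the $i$-th chain. If $l<N_i$, they contain none of the replaced coordinates. If $l>N_i$, they vanish before and after the replacement. For $l=N_i$, the parity assumption shows that no such summand occurs in a retained chain term. The corresponding summand of $G^\eta$ equals $\max\{0,-z^i_l-\eta\}$ before and after the replacement, because $z^i_{l+1}<\eta$. □

We now identify the flow for $\eta=0$. Let $s(t)$ be the piecewise affine function on $[0,m+1]$ with $s(i)=s_i$. For $1\le j\le m$, put

$$\theta_j(t)=\min\{1,(t-j)_+\},\qquad z^j(t)=\delta\theta_j(t)(1,\dots,1),$$

and write $\gamma(t)=(s(t),z(t))$. All $mk$ chain coordinates of $\gamma(m+1)$ equal $\delta$.

**Lemma 5.2.** *For every noninteger $t\in(0,m+1)$,*

$$-\gamma'(t)\in\partial\Phi^0_0(\gamma(t))+\partial\Phi^0_1(\gamma(t)).$$

*Moreover, $\Phi^0_\nu(0)=c_0(-m_\nu)$.*

*Proof.* Let $t\in[i,i+1]$. Along the curve,

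$$G^0(z^j)=L^0_1(z^j)=0,\qquad\mu L^0_0(z^j)=m(1-\theta_j).$$

In particular, $\Phi^0_1(\gamma)=c(s)=c_i(s)$.

For the other function, put $\theta_0=1$ and $P_j=c_j(s-m)+m(1-\theta_j)$. Then $\Phi^0_0(\gamma)=\max_{0\le j\le m}P_j$, and

$$P_j-P_{j-1}=s-s_j-m+m(\theta_{j-1}-\theta_j).$$

For $j>i$, this is at most $s-s_j\le0$. For $1\le j\le i$, it equals $s-s_j-m\theta_j$, which is nonnegative because $s-s_j\ge2m\theta_j$. Hence $\Phi^0_0(\gamma)=P_i$.

If $i=0$, each function therefore touches its affine minorant $c_0(s-m_\nu)$ at $\gamma(t)$. This proves the last assertion. It also gives the subgradient $(-2m,0)$ for each function, and their sum is $-\gamma'$.

If $i\ge1$, the $i$-th chain term attains the maximum in both functions. Its summand with $l=0$ has a nonnegative argument, and all other summands have argument $0$. We may thus choose the slope $1-l/k$ for the positive part in the $l$-th summand, for $0\le l<k$. The sum of the two resulting subgradients has clock component $-2(2m-i)$. Each of its components in the $i$-th chain equals $-\mu/k=-\delta$, and the remaining components vanish. This sum is $-\gamma'$. □

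### 5.2. Proof of Theorem 5.1

Put

$$\kappa=M/V,\qquad m=\big\lceil(n/\kappa)^{2/3}\big\rceil,\qquad k=\lceil4n/m\rceil .$$

We first prove a lower bound of $m/3$ on the class $\mathscr P(m+1,4m,2\Lambda)$, and then rescale.

*Step 1. The problems.* Let $e_0$ and $e_{il}$, for $1\le i\le m$ and $1\le l\le k$, be orthonormal. Put $Qu=(\langle u,e_0\rangle,(\langle u,e_{il}\rangle)_{i,l})$, so that $Q^*$ is an isometry. Choose $R>0$ such that $2\Lambda\|\gamma(t)\|-R\le\Phi^0_\nu(\gamma(t))$ for all $t$ and $\nu$. Define

$$\varphi^\eta_\nu(u)=\max\big\{\Phi^\eta_\nu(Qu),\ 2\Lambda\|u\|-R\big\},$$

and define $\varphi^\eta_{\nu,j}$ from $\Phi^\eta_{\nu,j}$ in the same way. The functions $\varphi^\eta_\nu$ are convex, coercive and $2\Lambda$-Lipschitz. By Lemma 5.2, $Q^*\gamma$ is the gradient flow of $\varphi^0_0+\varphi^0_1$ starting at $0$. By Lemmas 5.1(i) and 5.2, $-2me_0\in\partial\varphi^\eta_\nu(0)$.

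For $\eta>0$, let $A$ and $B$ be the gradients of the Moreau envelopes, with parameter $\eta$, of $\varphi^\eta_0$ and $\varphi^\eta_1$. Lemmas 2.1 and 2.2 show that $(A,B,0)\in\mathscr P(m+1,4m,2\Lambda)$.

The sum of the two envelopes differs from $\varphi^0_0+\varphi^0_1$ by at most $4\eta\mu(k+1)+4\eta\Lambda^2$. By Lemma 2.3, we can fix $\eta\in(0,\delta/(2k+2))$, depending only on $m$ and $k$, such that

$$\eta\le\frac\delta6,\qquad\|x(m+1)-Q^*\gamma(m+1)\|\le\frac m{12}. \tag{5.2}$$

Choose also $R'\ge\|\gamma(m+1)\|+m$ with $\Lambda R'\ge R+\max_\nu\Phi^0_\nu(0)$. Then Lemma 5.1(i) gives

$$2\Lambda\|u\|-R\ge\Phi^\eta_{\nu,j}(w)\quad\text{whenever }\|u\|>R'\text{ and }\|w\|\le\|u\|. \tag{5.3}$$

By (2.2), each call can be answered from one proximal evaluation of $\varphi^\eta_0$ or $\varphi^\eta_1$. We may therefore assume that the method asks for these evaluations directly. Fix its seed and the vector $e_0$. Draw $(e_{il})$ uniformly among the orthonormal families in a fixed $d$-dimensional subspace of $e_0^\perp$, where $d>mk$.

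*Step 2. Simulated runs.* A *pattern* is a sequence $\pi=((\nu_t,j_t))_{t=1}^n$ in $\{0,1\}\times\{0,\dots,m\}$. For a fixed pattern, start with counters $N_1=\dots=N_m=0$. At stage $t$, increase $N_i$ by one exactly when

$$|i-j_t|\le1,\qquad N_i<k,\qquad N_i\equiv\nu_t\pmod2 .$$

Let $S_t=\{(i,l):1\le l\le N_i\}$ after this update, and put $S_{n+1}=S_n$. These sets increase with $t$ and depend only on the pattern. Also, $|S_n|\le3n$. After stage $t$, the counters satisfy the hypothesis of Lemma 5.1(iii) for $(\nu_t,j_t)$.

Let $Q_tu$ be $Qu$ with the chain coordinates outside $S_t$ replaced by $0$, and set

$$\psi_t(u)=\max\big\{\Phi^\eta_{\nu_t,j_t}(Q_tu),\ 2\Lambda\|u\|-R\big\}.$$

By Lemma 5.1(iii) and (5.3), $\psi_t=\varphi^\eta_{\nu_t,j_t}$ on the open set

$$O_t=\{u:\|u\|>R'\}\cup\{u:|\langle u,e_{il}\rangle|<\eta\text{ for all }(i,l)\notin S_t\}.$$

In the simulated run for $\pi$, we answer call $t$ with the proximal point of $\psi_t$ at the requested point and parameter, whichever function was requested. Denote this answer by $y^\pi_t$, and the final output by $y^\pi_{n+1}$. By induction, $y^\pi_t$ depends on the random family only through the vectors indexed by $S_t$.

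Conditionally on those vectors, every other $e_{il}$ is uniform on the unit sphere of a subspace of dimension at least $d-mk$. The conditional expectation of $\langle y^\pi_t,e_{il}\rangle^2$ is thus at most $\|y^\pi_t\|^2/(d-mk)$. Markov's inequality on the event $\|y^\pi_t\|\le R'$ gives

$$\mathbb P(y^\pi_t\notin O_t)\le\frac{mk\,R'^2}{\eta^2(d-mk)} .$$

There are $(2m+2)^n$ patterns. Hence, if $d$ is large enough in terms of $n$ and $\kappa$, then with probability at least $9/10$,

$$y^\pi_t\in O_t\quad\text{for every pattern }\pi\text{ and every }t\le n+1. \tag{5.4}$$

*Step 3. The true run.* Assume (5.4). We show that the true run coincides with a simulated one.

Suppose that the first $t-1$ entries of a pattern have been chosen so that the first $t-1$ answers agree. Let the next true answer be $y=\operatorname{prox}_{\lambda\varphi^\eta_\nu}u$. By Lemma 5.1(ii), there is $j$ such that $\varphi^\eta_\nu=\varphi^\eta_{\nu,j}$ near $y$. So $y$ is a local minimizer of the strictly convex function

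$$\varphi^\eta_{\nu,j}+\frac1{2\lambda}\|\cdot-u\|^2 .$$

Choose $(\nu_t,j_t)=(\nu,j)$. Since $y^\pi_t\in O_t$, the point $y^\pi_t$ is a local minimizer of the same function. Hence $y=y^\pi_t$, which completes the induction.

It follows that $\hat x=y^\pi_{n+1}\in O_{n+1}$ for some $\pi$. If $\|\hat x\|>R'$, then $\|\hat x-Q^*\gamma(m+1)\|\ge m$. Otherwise, at least $mk-3n\ge mk/4$ chain coordinates of $\hat x$ have absolute value below $\eta$, and so

$$\|\hat x-Q^*\gamma(m+1)\|\ge\tfrac12\sqrt{mk}\,(\delta-\eta)\ge\tfrac5{12}m .$$

In both cases, (5.2) gives $\|\hat x-x(m+1)\|\ge m/3$.

For each seed, this holds with probability at least $9/10$ over the orthonormal family. By Fubini's theorem, there is one family for which it holds with probability at least $9/10$ over the seed.

*Step 4. Scaling.* Since $n\le\kappa m^{3/2}$, we have $k\le5\kappa\sqrt m$ and hence $2\Lambda\le14\kappa m$. Put $\beta=V/(14m)$ and $\tau=T/(m+1)$. Replace $A$ by $u\mapsto\beta A(u/(\beta\tau))$, and similarly for $B$.

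A call to a rescaled operator is equivalent to a call to the original one. The rescaled operators are bounded by $M$, and the new solution $\beta\tau x(t/\tau)$ has speed at most $V$. The error bound becomes

$$\frac{\beta\tau m}3=\frac{VT}{42(m+1)}\ge\frac{VT}{126}\min\big\{1,(\kappa/n)^{2/3}\big\}=\frac{\mathcal E_n}{126}.\qquad\square$$

**Remark 5.1.** In these problems $B$ is monotone and Lipschitz continuous, and $A+B$ has a zero. They therefore satisfy the assumptions of [9]. Theorem 5.1 applies to the algorithm of [9] with any number of inertial terms and any regularizing operator fixed in advance. The Lipschitz constants of $A$ and $B$ depend on $n$.

## 6. APPLICATIONS

### 6.1. Variational inclusions with an interiority condition

Assumption (A2) is automatic under the usual qualification condition for sums of monotone operators.

**Theorem 6.1.** *Let $A,B$ be maximally monotone with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$, and let $u_0\in\operatorname{dom}A\cap\operatorname{dom}B$. For every $T>0$ there is $M$ such that Algorithm 1, with $\alpha_k=k^{-1/3}$ and $h=T/n$, satisfies*

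$$\max_{0\le k\le n}\|u_k-x(kh)\|\le40\,MT\,n^{-2/3}\qquad\text{for all }n\ge1 .$$

*If $A+B$ has a zero, then $M$ can be chosen independently of $T$.*

*Proof.* Under the interiority condition, $A+B$ is maximally monotone [22]. Lemma 2.1 gives a solution with speed at most some $V>0$. It is bounded on $[0,T]$. If $A+B$ has a zero, it is bounded on $[0,\infty)$, since its distance to that zero does not increase.

The graphs of $A$ and $B$ are closed and $\mathscr H$ is separable. The measurable selection theorem therefore gives measurable $a\in Ax$ and $b\in Bx$ with $a+b=-x'$ almost everywhere.

Choose $x_*\in\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B$ and $a_*\in Ax_*$. There are $\rho,K>0$ such that $B$ has nonempty values, bounded by $K$, on the closed ball of radius $\rho$ about $x_*$. Testing the monotonicity of $B$ at the points of this ball gives

$$\rho\|b\|\le\langle b,x-x_*\rangle+K(\|x-x_*\|+\rho).$$

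The monotonicity of $A$ gives

$$\langle b,x-x_*\rangle=\langle-x'-a,x-x_*\rangle\le(V+\|a_*\|)\|x-x_*\|.$$

Thus $b$, and hence $a$, is bounded on every time interval on which $x$ is bounded. Theorem 4.1(ii) now applies. □

For the operators considered in [9], where $B$ is single-valued and Lipschitz continuous, one may take $M=V+\sup_t\|Bx(t)\|$. The estimate then contains no Lipschitz constant. Note that Algorithm 1 uses the resolvent of $B$, whereas [9] uses its values.

### 6.2. Optimization problem

Consider the gradient flow of $\Gamma+\Theta$, where $\Gamma,\Theta:\mathscr H\to\mathbb R$ are convex and each is accessed through its own proximal mapping.

**Theorem 6.2.** *Let $\mathscr H$ be infinite-dimensional, $0<V\le M$ and $0<\epsilon<VT/126$. Consider all convex $M$-Lipschitz functions $\Gamma,\Theta$ and all points $u_0$ with $\operatorname{dist}(0,\partial\Gamma(u_0)+\partial\Theta(u_0))\le V$. The least $n$ for which some $n$-call method finds $x(T)$ within $\epsilon$, with probability at least $1/2$ on each such problem, lies between two absolute positive multiples of*

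$$\frac MV\Big(\frac{VT}\epsilon\Big)^{3/2}.$$

*Algorithm 1 attains this bound deterministically.*

*Proof.* By Lemma 2.1 and measurable selection, $(\partial\Gamma,\partial\Theta,u_0)\in\mathscr P(T,V,M)$. Theorem 4.1(i) shows that $\lceil(M/V)(40VT/\epsilon)^{3/2}\rceil$ iterations suffice, each with two calls.

Conversely, the problems of Theorem 5.1 belong to the present class. A successful method must therefore have $\mathcal E_n\le126\epsilon<VT$. By (1.3), this forces $n\ge(M/V)\big(VT/(126\epsilon)\big)^{3/2}$. □

With the proximal mapping of $\Gamma+\Theta$ itself, $O(VT/\epsilon)$ evaluations suffice [2, 3]. Relative to this bound, splitting costs a factor of order $(M/V)\sqrt{VT/\epsilon}$ in the worst case over this class.
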